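\documentclass[11pt]{article}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage{lmodern}
\usepackage{enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\head}[1]{\par\medskip{\bf #1}}
\newcommand{\done}{\hfill$\square$\par}

\begin{document}
\title{Mode varying coefficient model with two tied modes:\\ model detection and a phase transition at $\sqrt n$ knots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the error distribution has two equally high modes, the mode varying coefficient model has two equally good coefficient curves. We ask whether the B-spline estimator follows one of them or switches between them, so that a constant coefficient may look varying. We consider global maximizers of the Gaussian kernel criterion with a fixed bandwidth and $k=o(n)$ equal knot intervals, with $k$ at least of the usual rate-optimal order. The index variable is uniform and independent of the covariates and errors, and the population criterion has exactly two nondegenerate maximizers. Under smoothness and moment conditions, the estimator follows a single curve when $k=o(\sqrt n)$. If the coefficients in which the two curves differ are allowed to vary, switches appear when $k$ is of order $\sqrt n$, and they converge in law to the ground state of a continuum random field Ising chain. For larger $k$ their number is asymptotic to a constant times $k^2/n$. We identify this constant and the proportion of the index range spent on each curve. In all three regimes, a suitably tuned SCAD penalty still separates varying from constant coefficients.
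\end{abstract}

\begin{quote}
\noindent
{\sl MSC2010 subject classifications}: Primary 62G08; secondary 62G20, 62J07, 82B44.
\end{quote}

\section{Introduction}
Let $(Y_i,X_i,U_i)$, $i=1,\ldots,n$, be independent and identically distributed observations from the varying coefficient model (VCM) \cite{HT}
\begin{equation}\label{model}
Y_i=X_i^\top\alpha(U_i)+\epsilon_i .
\end{equation}
Here $X_i=(1,X_i^{(1)},\ldots,X_i^{(p)})^\top$, the index $U_i$ lies in $[0,1]$, and $\alpha=(\alpha_0,\ldots,\alpha_p)^\top$ is smooth. Model detection means deciding which $\alpha_j$ really depend on the index. A standard approach expands each coefficient in B-splines and penalizes its nonconstant part \cite{Tang}. Ma, Du and Wang \cite{MDW} carried this approach over to mode regression, using the SCAD penalty \cite{FL} and the criterion
\begin{equation}\label{Q}
Q(g)=\sum_{i=1}^nK_h\{Y_i-X_i^\top g(U_i)\},
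\end{equation}
where $K_h$ is the $N(0,h^2)$ density and $g$ is a vector of splines.

Mode regression goes back to Lee \cite{Lee}. For kernel criteria with a fixed bandwidth, local polynomial fits were studied in \cite{YLL} and spline fits in \cite{Zhao,MDW}. Shrinking bandwidths are treated in \cite{YX,UWY,FFS}. These results describe the estimator near one target curve, either because the mode is assumed unique or because a nearby local maximizer is considered. Chen et al.\ \cite{CGTW} allow several modes, but they estimate the set of all local modes at each point, so that no choice among them is made. Ties in finite-dimensional problems are covered by the theory of stochastic programs \cite{Sh}. We know of no description of the global maximizer of \eqref{Q} over a growing spline space when two modes are equally high.

Such ties are natural. If the errors are conditionally symmetric, then either the centre is the only population maximizer or there is a tie. Ties also bear directly on model detection. In the simulations of \cite{MDW} the noise is multiplied by a covariate whose coefficient is constant. With symmetric bimodal noise, that coefficient can have two equally good values, and a fit that moves between them displays a large varying effect where there is none.

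In this paper we determine when this happens. We assume a fixed bandwidth, exactly two nondegenerate population maximizers, a uniform index independent of $(X,\epsilon)$, and $k$ equal knot intervals; the full conditions are (C1)--(C4) below. Call the two optimal curves \emph{branches}. If $k^2/n\to0$, the fit follows one branch, chosen asymptotically by a fair coin. Suppose next that the coefficients in which the branches differ are allowed to vary. If $k^2/n$ has a finite positive limit, the switches between branches have a nondegenerate limit law. If $k^2/n\to\infty$, their number is asymptotic to a constant times $k^2/n$, and the fit spends more of the index range on the branch that is easier to overfit. Nevertheless, for $\sqrt{k/n}\ll\lambda\ll1$, the SCAD estimator with tuning parameter $\lambda$ identifies the varying coefficients in every regime.

The heuristic reason for the threshold is as follows. A continuous spline that changes branch passes through poorly fitting values on a few knot intervals, and this lowers $Q$ by an amount of order $n/k$. The random advantage of one branch over the other on a long stretch is of order $\sqrt n$. This is the argument of Imry and Ma \cite{IM} for magnets in a random field. For the random field Ising chain with strong coupling, the domain walls lie near the extrema studied by Neveu and Pitman \cite{NP}; this was predicted in \cite{FLM} and proved by Collin, Giacomin and Hu \cite{CGH}. A similar picture holds for the random field Kac model \cite{COPV}. The limiting variational problem below is therefore not new, and its growth rate is that of the truncated variation of Brownian motion \cite{LM}. Our contribution is to reduce spline mode regression to this problem (Lemma A.5). The reduction identifies the cost of a switch, and it produces a drift due to overfitting which is of the same order as the other two effects at $k\asymp\sqrt n$.

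Section 2 defines the estimators and states the theorems. Section 3 verifies the conditions in two examples, and Section 4 concludes. The proofs are given in the Appendix.

\section{Main Results}
Throughout, $p$, the bandwidth $h>0$ and the degree $d\ge1$ are fixed. Let $\cS$ be the space of splines of degree $d$ on $[0,1]$ with simple knots at $1/k,\ldots,(k-1)/k$. The $k$ closed knot intervals are called \emph{cells}, and $m=n/k$ is the expected number of observations in a cell.

\subsection{The estimators}
Let $\cV=\{0\}\cup\{j:\alpha_j\text{ is not constant}\}$. For $\cV\subset\cA\subset\{0,\ldots,p\}$, put
\[
\cS_\cA=\{g\in\cS^{p+1}: g_j\text{ is constant for all }j\notin\cA\}.
\]
We call an estimator $\hat\alpha$ an \emph{$\cA$-fit} if it belongs to $\cS_\cA$ with probability tending to one and $Q(\hat\alpha)\ge\max_{\cS_\cA}Q-o_p(k)$. The unpenalized global maximizer is an $\cA$-fit with $\cA=\{0,\ldots,p\}$.

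The detection step (Step 1) of \cite{MDW} defines $\hat\alpha^{VC}$ as a maximizer over $\cS^{p+1}$ of
\begin{equation}\label{pen}
Q(g)-n\sum_{j=1}^pp_\lambda(\|g_j\|_*),\qquad \|g_j\|_*=\Big\|g_j-\int_0^1g_j\Big\|_{L_2}.
\end{equation}
We always take a global maximizer. The norm $\|g_j\|_*$ is the coefficient norm $\|\gamma_{j*}\|$ of \cite{MDW} when their transformed basis is chosen orthonormal. The SCAD function $p_\lambda$ is continuous and nondecreasing, equals $\lambda\theta$ for $0\le\theta\le\lambda$, and equals $(a+1)\lambda^2/2$ for $\theta\ge a\lambda$, where $a>2$ is fixed. All these maxima are attained, by Lemma A.1.

\subsection{Conditions and constants}
For $b\in\R^{p+1}$ write $\phi_i(b)=K_h(\epsilon_i-X_i^\top b)$ and $M(b)=E\phi_1(b)$. We use the following conditions.
\begin{enumerate}[(C1)]
\item Each $\alpha_j$ has $t$ continuous derivatives on $[0,1]$, where $2\le t\le d+1$.
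\item $U$ is uniform on $[0,1]$ and independent of $(X,\epsilon)$, and $E|X|^8<\infty$.
\item $M$ has exactly two global maximizers $b_+$ and $b_-$, and the matrices $A_\pm=-\nabla^2M(b_\pm)$ are positive definite.
\item $n^{1/(2t+1)}=O(k)$ and $k=o(n)$.
\end{enumerate}
The error may depend on $X$ and need not have a density or any moments. The two branches are $\alpha+b_+$ and $\alpha+b_-$; they have the same varying coefficients. Whether an $\cA$-fit is able to switch between them depends on one more condition.
\begin{enumerate}
\item[(C5)] The $j$th coordinates of $b_+$ and $b_-$ agree for every $j\notin\cA$.
\end{enumerate}

Three quantities govern the answer. The first measures the random advantage of a branch:
\begin{equation}
\xi_i=\{\phi_i(b_+)-\phi_i(b_-)\}/2,\qquad \sigma^2=E\xi_1^2 .
\end{equation}
Note that $E\xi_1=0$. The second is the cost of a switch. With $V=\max M-M$, let
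\begin{equation}\label{J}
J=\inf_v\int_{\R}V(v(x))\,dx .
\end{equation}
The infimum is over splines $v:\R\to\R^{p+1}$ of degree $d$ with simple knots at the integers, which equal $b_-$ near $-\infty$ and $b_+$ near $+\infty$, and whose coordinates outside $\cA$ are constant. We show that $\sigma>0$, and that $0<J<\infty$ under (C5). If (C5) fails, then $J=\infty$.

The third is the gain per cell from overfitting near a branch. Let $\Sigma_\pm$ be the covariance matrix of $\nabla\phi_1(b_\pm)$, let the subscript $\cA$ denote a principal submatrix, and put
\begin{equation}
\tau_\pm=\tfrac12\operatorname{tr}\big\{(A_{\pm,\cA})^{-1}\Sigma_{\pm,\cA}\big\},\qquad
\tau=\frac{\tau_++\tau_-}2,\qquad \mu=\frac{\tau_+-\tau_-}2 .
\end{equation}
The constants $J$, $\tau$ and $\mu$ depend on $\cA$. If $\epsilon$ is symmetric about zero given $X$, then $b_-=-b_+$ and $\mu=0$.

To count switches, let $\delta=m^{-1/10}$. A cell has \emph{type} $\pm$ if $|\hat\alpha-\alpha-b_\pm|\le\delta$ on the whole cell. Define $\hat s:[0,1]\to\{-1,1\}$ to be the type on each typed cell. An untyped cell takes the sign of the nearest typed cell to its left, or of the first typed cell if there is none to its left. If no cell is typed, set $\hat s\equiv1$. For a step function $s$ with values $\pm1$, let $N(s)$ be its number of jumps. Thus $N(\hat s)$ is the number of passages of the fit from one branch to the other.

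\subsection{Asymptotic Properties}
We begin with model detection.

\head{Theorem 1.} Assume (C1)--(C4).
\begin{enumerate}[(1)]
\item Every $\cA$-fit satisfies
\[
\int_0^1\min\{1,|\hat\alpha-\alpha-b_+|^2,|\hat\alpha-\alpha-b_-|^2\}\,du=O_p(k/n),
\]
and its untyped cells have total length $O_p(m^{-4/5})$.
\item Let $\lambda\to0$ and $\lambda^2n/k\to\infty$. With probability tending to one, $\hat\alpha_j^{VC}$ is constant if and only if $\alpha_j$ is constant, for $j=1,\ldots,p$, and $\hat\alpha^{VC}$ maximizes $Q$ over $\cS_\cV$.
\end{enumerate}

For $k\asymp n^{1/(2t+1)}$, the requirement on $\lambda$ is the one in \cite{MDW}. Under it, $\hat\alpha^{VC}$ is a $\cV$-fit. If instead $\lambda^2n/k\to0$, the penalty in \eqref{pen} is $o(k)$ and $\hat\alpha^{VC}$ is a $\{0,\ldots,p\}$-fit. The next three theorems therefore apply to the penalized estimator in both cases.

\head{Theorem 2.} Assume (C1)--(C4) and $k^2/n\to0$. Let $\varsigma$ be the sign of $\sum_i\xi_i$. Then $P(\varsigma=1)\to1/2$, and every $\cA$-fit satisfies
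\[
\sup_{[0,1]}|\hat\alpha-\alpha-b_\varsigma|=o_p(1),\qquad
\|\hat\alpha-\alpha-b_\varsigma\|_{L_2}^2=O_p(k/n).
\]

\head{Theorem 3.} Assume (C1)--(C5), and let $\hat\alpha$ be an $\cA$-fit.
\begin{enumerate}[(1)]
\item Let $k^2/n\to T\in(0,\infty)$, and let $S(u)=\sigma\sqrt T\,W(u)+\mu Tu$ for a standard Brownian motion $W$. Almost surely, the functional
\begin{equation}\label{H}
H(s)=\int_0^1s\,dS-JN(s)
\end{equation}
has a unique maximizer $s^*$ among step functions with values $\pm1$. The initial sign, the number of jumps and the jump locations of $\hat s$ converge jointly in law to those of $s^*$. If $\mu=0$, then
\begin{equation}\label{noswitch}
P\{N(\hat s)=0\}\to\frac4\pi\sum_{j=0}^\infty\frac{(-1)^j}{2j+1}
\exp\Big\{-\frac{(2j+1)^2\pi^2\sigma^2T}{8J^2}\Big\}.
\end{equation}
\item Let $k^2/n\to\infty$ and put $z=\mu J/\sigma^2$. Then, in probability,
\begin{align}
\frac n{k^2}N(\hat s)&\to\frac{\sigma^2}{J^2}\Big(\frac z{\sinh z}\Big)^2,\label{count}\\
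\int_0^1\hat s(u)\,du&\to\coth z-\frac z{\sinh^2z},\label{share}\\
\frac{Q(\hat\alpha)-Q(\alpha+b_\pm)}k&\to\tau+\frac{\sigma^2}J\,z\coth z.\label{value}
\end{align}
For $z=0$ the three limits are $\sigma^2/J^2$, $0$ and $\tau+\sigma^2/J$.
\end{enumerate}

The limit in \eqref{share} has the sign of $\tau_+-\tau_-$ and lies in $(-1,1)$. Thus the fit prefers the branch with the larger overfitting gain, but it spends a positive proportion of the index range on each. When switching is impossible, this preference can decide the whole fit.

\head{Theorem 4.} Assume that (C1)--(C4) hold and (C5) fails, and let $\hat\alpha$ be an $\cA$-fit. Then $P\{N(\hat s)=0\}\to1$. If $k^2/n\to T\in[0,\infty)$, then
\[
P(\hat s\equiv1)\to\Phi(\mu\sqrt T/\sigma),
\]
where $\Phi$ is the standard normal distribution function. If $k^2/n\to\infty$, the left side of \eqref{value} tends to $\max(\tau_+,\tau_-)$ in probability, and $P(\hat s\equiv\operatorname{sign}\mu)\to1$ provided that $\mu\ne0$.

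\section{Examples}
We check (C3) in two models, assuming (C1), (C2) and (C4). The errors are conditionally symmetric in both, so $\mu=0$. By \eqref{noswitch}, the transition then takes place around $k^*=J\sqrt n/\sigma$. For $k/k^*\to1/2$, $1$ and $2$, the limiting probabilities of no switch are $0.909$, $0.371$ and $0.009$.

\subsection{Additive bimodal errors}
Let $\epsilon\sim0.5N(-\theta,\nu^2)+0.5N(\theta,\nu^2)$ be independent of $X$, with $\theta^2>\nu^2+h^2$, and let $(X^{(1)},\ldots,X^{(p)})$ have a density. Then $M(b)=Ef(X^\top b)$, where $f$ is the same mixture density with $\nu^2+h^2$ in place of $\nu^2$. The critical points of $f$ solve $y=\theta\tanh\{\theta y/(\nu^2+h^2)\}$. By strict concavity of $\tanh$ on $(0,\infty)$, they are a local minimum at zero and two nondegenerate maxima $\pm\beta$. Hence $M(b)$ is maximal only if $X^\top b\in\{-\beta,\beta\}$ almost surely. So (C3) holds with $b_\pm=(\pm\beta,0,\ldots,0)^\top$ and $A_\pm=|f''(\beta)|EXX^\top$.

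The branches differ only in the intercept, which is not penalized, so (C5) holds with $\cA=\cV$. If $k\gg\sqrt n$ and $\lambda$ is as in Theorem 1(2), the SCAD estimator classifies $\alpha_1,\ldots,\alpha_p$ correctly, while its intercept changes branch about $(k/k^*)^2$ times.

\subsection{Errors proportional to a covariate}
Following the design of Model 1 in \cite{MDW}, let the $X^{(j)}$ be independent standard normal variables, let $\alpha_3$ be constant, and let $\epsilon=X^{(3)}\varepsilon$. We take $\varepsilon=\pm\theta$ with equal probabilities, independently of $X$, and $h<\sqrt2\,\theta$. Conditioning on $\varepsilon$ gives
\[
M(b)=EK_\omega(b_0),\qquad \omega^2=h^2+(\varepsilon-b_3)^2+\sum_{j\ne0,3}b_j^2 .
\]
At a maximizer, all coordinates other than $b_3$ vanish. There the Hessian is diagonal, and its entries for those coordinates are negative. It remains to maximize the even function
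\[
\{h^2+(y-\theta)^2\}^{-1/2}+\{h^2+(y+\theta)^2\}^{-1/2},
\]
which is decreasing for $y\ge\theta$. For $0<y<\theta$ put $q_\pm=(\theta\pm y)^{2/3}$. The derivative is then a positive smooth multiple of $q_+q_-(q_++q_-)-h^2$. The product $q_+q_-(q_++q_-)$ falls from $2\theta^2$ to $0$ with negative derivative, so there is exactly one root $\beta$, and it is simple. Thus (C3) holds, and the two branches give the coefficient of $X^{(3)}$ the values $\alpha_3\pm\beta$.

Let $k\gg\sqrt n$. Without a penalty, or with $\lambda^2n/k\to0$, the estimate of the constant $\alpha_3$ is close in measure to a square wave. It has about $(k/k^*)^2$ switches and spends half of the index range near each of $\alpha_3\pm\beta$. With $\lambda$ as in Theorem 1(2), it is exactly constant with probability tending to one. Finally, for $\cA=\cV\cup\{3\}$, Theorems 3 and 4 give
\[
\frac1k\Big(\max_{\cS_\cA}Q-\max_{\cS_\cV}Q\Big)\to\tau(\cA)-\tau(\cV)+\frac{\sigma^2}{J(\cA)}
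\]
in probability. The left side is the likelihood ratio type statistic for constancy of $\alpha_3$. The difference $\tau(\cA)-\tau(\cV)$ is the familiar Wilks type term (compare \cite{FZZ}), and the tie adds a further term of the same order.

\section{Conclusion}
Under (C1)--(C5), spline mode regression resolves a tie between two modes once for the whole index range when $k\ll\sqrt n$, and anew on stretches of average length of order $n/k^2$ when $k\gg\sqrt n$. Detection of varying coefficients by a suitably tuned SCAD penalty is consistent on both sides of this transition. The results concern global maximizers, exact ties and a fixed bandwidth. They do not cover the local maximizers that an EM algorithm may return, or the later step of \cite{MDW} that removes zero constants. Shrinking bandwidths and multivariate indices remain to be studied.

\section*{Appendix}
\setcounter{equation}{0}
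\renewcommand{\theequation}{A.\arabic{equation}}
Conditions (C1)--(C4) are in force and $n$ is large. The letters $c,C$ denote positive constants that do not depend on $n$, on the cell, or on the block length $L$ used below. Put $x_i=kU_i$ and regard coefficient curves as functions on $[0,k]$, with cells $I_l=[l-1,l]$. Write $\|w\|_l=\sup_{I_l}|w|$. For polynomials of degree at most $d$,
\begin{equation}\label{equiv}
\|w\|_l^2\le C\int_{I_l}|w|^2 .
\end{equation}
By spline approximation \cite{Sch} and (C4), there is $\alpha^*\in\cS_\cV$ such that $r=\alpha-\alpha^*$ satisfies $\sup|r|\le Ck^{-t}\le Cm^{-1/2}$. We write splines as $g=\alpha^*+v$, and $\hat\alpha=\alpha^*+\hat v$. Let $\bar\phi_i=\{\phi_i(b_+)+\phi_i(b_-)\}/2$ and $\bar Q=\sum_i\bar\phi_i$, and define
\[
\Lambda_l(w)=\sum_{x_i\in I_l}\{\phi_i(w(x_i))-\bar\phi_i\},\qquad
\cE_l(w)=m\int_{I_l}V(w),\qquad
G_l=m^{-1/2}(\Lambda_l+\cE_l).
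\]
Put $\Lambda=\sum_l\Lambda_l$ and $\Xi_l=\sum_{x_i\in I_l}\xi_i$. Then
\[
Q(g)=\bar Q+\Lambda(v-r),\qquad EG_l(w)=0,\qquad \sqrt m\,G_l(b_\pm)=\pm\Xi_l .
\]
Finally, let $\rho(b)=\min\{1,|b-b_+|,|b-b_-|\}$, and for a spline $v$ let
\[
\rho_l=\rho_l(v)=\min\{1,\|v-b_+\|_l,\|v-b_-\|_l\},\qquad D(v)=\sum_l\rho_l^2 .
\]

\head{Lemma A.1.}
\begin{enumerate}[(1)]
\item The maxima in Section 2.1 are attained, and $\sigma>0$.
\item We have $c\rho^2\le V\le C\rho^2$ and $|\nabla V|\le C\rho$. For every spline $v$, $\int_{I_l}\rho(v)^2\ge c\rho_l^2$.
\item Under (C5), $0<J<\infty$. Moreover, let $v$ be a spline whose coordinates outside $\cA$ equal those of $b_\pm$. If $\|v-b_-\|_l\le2\delta$ and $\|v-b_+\|_{l'}\le2\delta$, then the integral of $V(v)$ over the cells strictly between $I_l$ and $I_{l'}$ is at least $J-C\delta^2$.
\end{enumerate}

{\it Proof.} For any sequence $b_\nu$ in a Euclidean space there are a subsequence, a subspace $F$ and a point $b$ such that $x^\top b_\nu\to x^\top b$ for $x\in F$ and $|x^\top b_\nu|\to\infty$ for $x\notin F$. This is clear if a subsequence is bounded. Otherwise we may assume $b_\nu/|b_\nu|\to e$, and we apply induction on the dimension to the projections onto $e^\perp$. In that case $F$ is a proper subspace.

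(1) Apply this to the coefficient vectors of a maximizing sequence, in an orthonormal basis containing the constant function. Each kernel term tends to its value at $b$ or to zero. Each penalty term tends to its value at $b$ or to its largest possible value. So $b$ is a maximizer.

If $\sigma=0$, then $|\epsilon-X^\top b_+|=|\epsilon-X^\top b_-|$ almost surely. The absolute residual at $(b_++b_-)/2$ is no larger, so this point is a third maximizer of $M$, contrary to (C3).

(2) Since $A_+$ is nonsingular, $X$ is not confined to a proper subspace. If $|b_\nu|\to\infty$, then along a subsequence $M(b_\nu)\to E\phi_1(b)I(X_1\in F)<M(b)$. Hence $V$ is bounded away from zero outside any neighbourhood of $\{b_+,b_-\}$. Also $V$ and its first three derivatives are bounded. The first two claims now follow from (C3). By the Remez inequality there is $\eta>0$, depending only on $d$, such that each of the two sets $\{x\in I_l:|v(x)-b_\pm|<\eta\|v-b_\pm\|_l\}$ has length at most $1/3$. On the rest of $I_l$ we have $\rho(v)\ge\eta\rho_l$.

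(3) A spline whose B-spline coefficients change once from $b_-$ to $b_+$ shows that $J<\infty$. Any $v$ in \eqref{J} is continuous, so it is somewhere equidistant from $b_+$ and $b_-$. On that cell $\rho_l\ge\min(1,|b_+-b_-|/2)$, and (2) gives $J>0$.

For the last claim we may assume $l<l'$, by reflection. The $d+1$ B-splines active on a cell form a basis of the polynomials there and sum to one. So the coefficients of $v$ active on $I_l$ are within $C\delta$ of $b_-$, and those active on $I_{l'}$ are within $C\delta$ of $b_+$. Keep the coefficients active on $I_l,\ldots,I_{l'}$, set all earlier ones to $b_-$, and set all later ones to $b_+$. The new spline is admissible in \eqref{J} and equals $v$ between the two cells. Elsewhere it is within $C\delta$ of $b_-$ or $b_+$, and it differs from these values on at most $2(d+1)$ cells. Those cells contribute at most $C\delta^2$. \done

\medskip
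Let $\mathcal W_l$ be the linear span of $r$ and the $\R^{p+1}$-valued polynomials of degree at most $d$ on $I_l$, with norm $\|\cdot\|_l$. Regard $G_l$ as a smooth function on $\mathcal W_l$, and put
\[
R_l=1+\sup_{w\in\mathcal W_l}\max\{|G_l(w)|,\|G_l'(w)\|,\|G_l''(w)\|\}.
\]

\head{Lemma A.2.} We have $ER_l^4\le C$. Consequently, for any random set $\mathcal C$ of $O_p(km^{-4/5})$ cells,
\begin{equation}\label{few}
\sqrt m\sum_{l\in\mathcal C}R_l=o_p(k).
\end{equation}

{\it Proof.} We use the following case of \cite[Theorem 2.14.1]{VW}. Suppose a pointwise measurable class of functions $f$, with envelope $F$, has covering numbers at most $C\eta^{-C}$ at radius $\eta\|F\|_{L_2(P')}$, for all $0<\eta<1$ and all finitely supported $P'$. Then $E\sup_f|\sum_i(f_i-Ef_i)|^4\le CE(\sum_iF_i^2)^2$, where the subscript denotes evaluation at the $i$th observation.

The functions $\epsilon-X^\top w(x)$ and $X^\top w(x)$, $w\in\mathcal W_l$, lie in a vector space of bounded dimension, so they form VC-subgraph classes of bounded index. Each of $K_h,K_h',K_h''$ is a difference of two bounded monotone functions. Monotone transformations preserve the VC-subgraph property, and sums and products preserve polynomial covering bounds. The derivatives of $G_l$ involve at most two further factors $X^\top e(x)$ with $\|e\|_l\le1$. So the inequality applies to $\sqrt m\,G_l$ and its first two derivatives, with $F=C|X|^2I(x\in I_l)$. By (C2), $E(\sum_iF_i^2)^2\le Cm^2$, which proves the first claim. By H\"older's inequality, the left side of \eqref{few} is at most $\sqrt m\,|\mathcal C|^{3/4}(\sum_lR_l^4)^{1/4}=O_p(km^{-1/10})$. \done

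\medskip
We identify $s\in\{-1,1\}^k$ with a step function on $[0,1]$, and put
\[
H_n(s;\mu,J)=\sum_ls_l(\Xi_l+\mu)-mJN(s),\qquad
\kappa(\mu,J)=\mu\coth(\mu J/\sigma^2),
\]
with $\kappa(0,J)=\sigma^2/J$. The next lemma collects what we need about this Ising chain; compare \cite{CGH,LM}.

\head{Lemma A.3.} In this lemma $\mu\in\R$ and $J\in(0,\infty)$ are arbitrary.
\begin{enumerate}[(1)]
\item If $k^2/n\to T\in(0,\infty)$, then \eqref{H} almost surely has a unique maximizer $s^*$, and $m^{-1}\max H_n\to H(s^*)$ in law. Any random $s_n$ with $H_n(s_n)\ge\max H_n-o_p(m)$ converges in law to $s^*$ in the sense of Theorem 3.
\item If $k^2/n\to\infty$, then $k^{-1}\max H_n\to\kappa(\mu,J)$ in probability.
\item In all cases, $\max_sH_n(s;0,J)\le|\sum_i\xi_i|+O_p(k)$.
\end{enumerate}

{\it Proof.} (1) Consider any $k'\sim Tm$ consecutive cells, numbered from one. Let $S_n$ interpolate linearly the values $S_n(j/k')=m^{-1}\sum_{l\le j}(\Xi_l+\mu)$. When ordered by $U_i$, the $\xi_i$ remain independent and identically distributed. The first $\lfloor k'u\rfloor$ cells contain $Tm^2\{u+o_p(1)\}$ observations, uniformly in $u$. By Donsker's theorem, $S_n\to S$ in law in $C[0,1]$. In the present case $k'=k$ and $H_n(s)/m=\int s\,dS_n-JN(s)$. By the almost sure representation theorem, we may assume that $S_n\to S$ uniformly and $\{\max H_n-H_n(s_n)\}/m\to0$.

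Rounding jump locations to the grid gives $\liminf\max H_n/m\ge\sup H\ge0$. Choose a Lipschitz function $f$ with $\sup|S-f|<J/4$. For large $n$ and every $s$,
\[
\int s\,dS_n\le\operatorname{Lip}(f)+\{N(s)+1\}J/2 .
\]
Hence $N(s_n)$ is bounded. Any subsequence has a further subsequence along which the initial sign is fixed, $N(s_n)$ equals some $N_0$, and the jump locations converge. The limit $s$ satisfies $N(s)\le N_0$ and
\[
\sup H\le\lim H_n(s_n)/m=H(s)-J\{N_0-N(s)\}.
\]
Thus $s$ maximizes $H$, no jump is lost in the limit, and the maximal values converge.

It remains to prove uniqueness. By \cite[Lemma 2.6]{KP}, a Gaussian process with continuous paths on a $\sigma$-compact metric space, whose increments between distinct points have positive variance, almost surely has at most one maximizer. This applies to $H$, since the step functions form a countable disjoint union of open simplices.

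(2) Fix $T$ and let $\Psi_T=\max H$. We first show that
\begin{equation}\label{mean}
|E\Psi_T-T\kappa(\mu,J)|\le J .
\end{equation}
Let $Z=Z(0)+S+P^--P^+$ be the stationary reflection of $S$ in $[-J/2,J/2]$, defined for all $u\ge0$ \cite{Ha}. Here $P^\pm$ is continuous, starts from zero, and increases only when $Z=\pm J/2$. For every step function $s$,
\[
H(s)=\int_0^1s\,d(P^+-P^-)+s(1)Z(1)-s(0)Z(0)+\sum_{\text{jumps }u}\{2s(u-)Z(u)-J\}.
\]
The integral is at most $P^+(1)+P^-(1)$, and the last sum is at most zero. Both bounds are attained when $s(u)$ is the sign of the first barrier that $Z$ visits at or after time $u$. Hence $|\Psi_T-P^+(1)-P^-(1)|\le J$.

Let $\pi_\pm=EP^\pm(1)$ and $z=\mu J/\sigma^2$. Stationarity gives $\pi_+-\pi_-=\mu T$. For $\mu\ne0$, It\^o's formula for $\exp(-2\mu Z/\sigma^2)$ gives $e^{-z}\pi_+=e^z\pi_-$. For $\mu=0$, the formula for $Z^2$ gives $J(\pi_++\pi_-)=\sigma^2T$. In both cases $\pi_++\pi_-=T\kappa(\mu,J)$, which proves \eqref{mean}.

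Now split the cells into $\lfloor k/(Tm)\rfloor$ consecutive windows whose lengths differ by at most one. These lengths are asymptotic to $Tm$. The sum of the maxima of $H_n$ over the separate windows differs from $\max H_n$ by at most $mJ$ per window. By the proof of (1), each window maximum divided by $m$ converges in law to $\Psi_T$. Resampling one observation changes a window maximum by at most $C$, and only if the old or the new index lies in the window. By the Efron--Stein inequality, its variance is at most $CTm^2$. So the means converge as well, and \eqref{mean} gives
\[
\limsup|k^{-1}E\max H_n-\kappa(\mu,J)|\le2J/T .
\]
Let $T\to\infty$. The Efron--Stein inequality also gives $\operatorname{Var}(\max H_n)\le Cn=o(k^2)$, and (2) follows.

(3) By passing to subsequences, we may assume that $k^2/n$ converges in $[0,\infty]$. If the limit is positive, use (1) or (2). Suppose it is zero. The largest absolute partial sum of the $\Xi_l$ is $O_p(\sqrt n)=o_p(m)$, by Kolmogorov's inequality. For nonconstant $s$, $\sum_ls_l\Xi_l$ is at most $4N(s)$ times this quantity. So, with probability tending to one, the maximum is attained at a constant $s$. \done

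\head{Lemma A.4.} For $g=\alpha^*+v\in\cS^{p+1}$, let $\tilde s_l$ be a sign $s$ that minimizes $\|v-b_s\|_l$. Put $g^0=\alpha^*+b_\varsigma\in\cS_\cV$. Uniformly in $g$,
\begin{align}
Q(g)-Q(g^0)&\le\sum_l\tilde s_l\Xi_l-\Big|\sum_i\xi_i\Big|-2cmD(v)+O_p(k)\label{crude1}\\
&\le-cmD(v)+O_p(k).\label{crude2}
\end{align}
Moreover, $N(\tilde s)\le CD(v)$.

{\it Proof.} If $\tilde s_l\ne\tilde s_{l+1}$, evaluation at the common endpoint gives $\rho_l+\rho_{l+1}\ge\min(1,|b_+-b_-|)$. This proves the last claim. Since $\rho$ is Lipschitz and $\sup|r|\le Cm^{-1/2}$, Lemma A.1(2) gives $\cE_l(v-r)\ge cm\rho_l^2-C$. Also
\[
\sqrt m\,|G_l(v-r)-G_l(b_{\tilde s_l})|\le2R_l(\sqrt m\,\rho_l+C).
\]
With a smaller $c$, it follows that $\Lambda_l(v-r)\le\tilde s_l\Xi_l-2cm\rho_l^2+CR_l^2$. Likewise $\cE_l(b_\varsigma-r)\le C$, so $\Lambda_l(b_\varsigma-r)\ge\varsigma\Xi_l-CR_l^2$. Summing and using Lemma A.2 gives \eqref{crude1}. Since $N(\tilde s)\le CD(v)$, Lemma A.3(3) with $c/C$ in place of $J$ gives \eqref{crude2}. \done

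\head{Proof of Theorem 1}

(1) By \eqref{crude2}, every $\cA$-fit satisfies
\begin{equation}\label{D}
D(\hat v)=O_p(k/m).
\end{equation}
The integral in the theorem is at most $2D(\hat v)/k+2\sup|r|^2=O_p(1/m)$. Since $\sup|r|=o(\delta)$, an untyped cell has $\rho_l\ge\delta/2$. Hence there are at most $4D(\hat v)/\delta^2=O_p(km^{-4/5})$ untyped cells.

(2) Write $\hat\alpha^{VC}=g=\alpha^*+v$. The penalty is $O(n\lambda^2)=o(n)$, so \eqref{crude2} gives $D(v)=o_p(k)$. Let $j\in\cV\setminus\{0\}$. Then $g_j-\alpha_j$ is asymptotically close in measure to a function with at most two values. If $\|g_j\|_*$ were small, $\alpha_j$ would be close to such a function too. But $\alpha_j$ is continuous and not constant, so it stays near each of three distinct values on sets of positive length. Therefore $\|g_j\|_*\ge c>a\lambda$ with probability tending to one, and the $j$th penalty takes its largest value.

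Comparing $g$ with $g^0$ again, we now obtain
\[
cmD(v)+n\sum_{j\notin\cV}p_\lambda(\|g_j\|_*)=O_p(k)=o_p(n\lambda^2).
\]
So $D(v)=O_p(k/m)$, and with probability tending to one $\|g_j\|_*<\lambda$ for all $j\notin\cV$. Suppose that $0<\|g_j\|_*<\lambda$ for such a $j$. Let $e$ have as its $j$th coordinate the centred function $g_j$ divided by $\|g_j\|_*$, and let its other coordinates vanish. The derivative of $Q$ at $g$ in direction $e$ must equal $n\lambda$. By \eqref{equiv}, $\sum_l\|e\|_l^2\le Ck$. By Lemmas A.1(2) and A.2, the derivative is therefore at most
\[
C\sum_l(m\rho_l+\sqrt m\,R_l)\|e\|_l
\le C\sqrt k\Big\{m^2D(v)+m\sum_lR_l^2\Big\}^{1/2}=O_p(\sqrt{nk})=o_p(n\lambda).
\]
Hence $g\in\cS_\cV$ with probability tending to one. No element of $\cS_\cV$ has a larger penalty than $g$, so $g$ also maximizes $Q$ over $\cS_\cV$. \done

\head{Proof of Theorem 2}

By \eqref{D}, $D(\hat v)=O_p(k^2/n)=o_p(1)$. So, with probability tending to one, $\tilde s$ is constant and $\sum_l\|\hat v-b_{\tilde s}\|_l^2=D(\hat v)$. This gives both bounds with $\tilde s$ in place of $\varsigma$. By \eqref{crude1},
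\[
\Big|\sum_i\xi_i\Big|-\tilde s\sum_i\xi_i=O_p(k)=o_p(\sqrt n).
\]
Since $\sigma>0$, the central limit theorem yields $P(\tilde s=\varsigma)\to1$ and $P(\varsigma=1)\to1/2$. \done

\medskip
We now come to the main step. From here on $H_n(s)=H_n(s;\mu,J)$ with the constants of Section 2.2, and $\infty\cdot0=0$.

\head{Lemma A.5.} Suppose that $\liminf k^2/n>0$. Whether or not (C5) holds, every $\cA$-fit satisfies
\[
Q(\hat\alpha)=\bar Q+k\tau+\max H_n+o_p(k),\qquad H_n(\hat s)\ge\max H_n-o_p(k).
\]

{\it Proof.} Since $t\ge2$, we have $\sup_v|\Lambda(v-r)-\Lambda(v)|\le Ck^{-2}\sum_i|X_i|=O_p(1)$. We may therefore work with $\Lambda(v)$, which $\hat v$ maximizes over $\cS_\cA$ up to $o_p(k)$. Fix an integer $L>d$ and split $[0,k]$ into blocks $B$ of $|B|$ consecutive cells, with $L\le|B|\le2L$. The $o_p$ terms below are for fixed $L$.

{\it Step 1: the gain near one branch.} For a sign $s$ and a spline $w$, Taylor's formula for $\cE_l$ and $G_l$ gives
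\begin{equation}\label{taylor}
\Big|\sum_{I_l\subset B}\{\Lambda_l(b_s+w)-s\Xi_l\}-q_B^s(w)\Big|
\le C\sum_{I_l\subset B}\big(m\|w\|_l^3+\sqrt m\,R_l\|w\|_l^2\big),
\end{equation}
where
\[
q_B^s(w)=\sum_{x_i\in B}\nabla\phi_i(b_s)^\top w(x_i)-\frac m2\int_Bw^\top A_sw .
\]
Let $\cF_B$ be the restriction of $\cS_\cA$ to $B$. Let $\cF_B^0$ be its subspace spanned by the B-splines supported in $B$, placed in the coordinates in $\cA$. The codimension of $\cF_B^0$ in $\cF_B$ is bounded independently of $L$.

Let $\Gamma$ be the maximum of $q_B^s$ over one of these two spaces. Choose a basis $e_\nu$ of that space, orthonormal for the inner product $\int_Be^\top A_s\tilde e$. Then
\[
\Gamma=\frac1{2m}\Big|\sum_i\zeta_i\Big|^2,\qquad
\zeta_i=\big(\nabla\phi_i(b_s)^\top e_\nu(x_i)\big)_\nu\,I(x_i\in B).
\]
The $\zeta_i$ are independent and centred, so $E\Gamma=\frac12\sum_\nu\int_Be_\nu^\top\Sigma_se_\nu$. The space $\cF_B^0$ is the tensor product of $\R^\cA$ with a scalar space of dimension $|B|-d$, and so in that case $E\Gamma=(|B|-d)\tau_s$. Extending the basis shows that $E\Gamma=|B|\tau_s+O(1)$ for $\cF_B$ as well.

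By \eqref{equiv}, point evaluation is a uniformly bounded map, so $\sum_\nu|e_\nu(x)|^2\le C$. Hence $E|\zeta_1|^4\le CL/k$. The matrix $E\zeta_1\zeta_1^\top$ has order at most $CL$ and operator norm at most $C/k$. Therefore
\[
\operatorname{Var}\Gamma\le\frac{nE|\zeta_1|^4+2n^2\operatorname{tr}\{(E\zeta_1\zeta_1^\top)^2\}}{4m^2}\le CL .
\]
Let $\Theta_L$ be the sum of $\big|\Gamma-|B|\tau_s\big|$ over all blocks, both signs and both spaces. We have shown that
\begin{equation}\label{Theta}
E\Theta_L\le CkL^{-1/2}.
\end{equation}

{\it Step 2: the cost of the switches.} On a typed cell, $\hat s_l=\tilde s_l$ and $\rho_l=\|\hat v-b_{\hat s_l}\|_l\le2\delta$. Among the sign sequences with these values on the typed cells, $\hat s$ has the fewest jumps. So $N(\hat s)\le N(\tilde s)=O_p(k/m)$, by Lemma A.4 and \eqref{D}. We claim that
\begin{equation}\label{walls}
\sum_{l\text{ untyped}}\cE_l(\hat v)\ge mJN(\hat s)-o_p(k).
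\end{equation}
If (C5) fails at $j\notin\cA$, then the constant $\hat\alpha_j-\alpha_j$ cannot be within $\delta$ of the $j$th coordinates of both $b_+$ and $b_-$. Thus $N(\hat s)=0$, and \eqref{walls} is trivial.

Under (C5), obtain $v'$ from $\hat v$ by setting the coordinates outside $\cA$ equal to those of $b_\pm$. The difference $\hat v-v'$ is a constant vector, and $\min(1,|\hat v-v'|)\le\rho_l$ for every $l$. By \eqref{D}, $|\hat v-v'|=O_p(m^{-1/2})$. Since $V$ is Lipschitz, replacing $\hat v$ by $v'$ changes the left side of \eqref{walls} by $O_p(m^{1/2}km^{-4/5})=o_p(k)$. Adjacent typed cells have the same type, by continuity. So each jump of $\hat s$ corresponds to a separate run of untyped cells between cells of opposite types. By Lemma A.1(3), each such run contributes at least $m(J-C\delta^2)$ for $v'$. As $m\delta^2N(\hat s)=o_p(k)$, this proves \eqref{walls}.

{\it Step 3: upper bound.} Call a block pure if all its cells are typed. The other blocks contain $O_p(km^{-4/5})$ cells in total. On those cells we use
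\[
\Lambda_l(\hat v)\le\hat s_l\Xi_l-\cE_l(\hat v)+2\sqrt m\,R_l
\]
together with \eqref{few} and \eqref{walls}. On a pure block of type $s$ we use \eqref{taylor} with $w=\hat v-b_s\in\cF_B$. The remainders over all pure blocks add up to at most
\[
C\delta\Big\{mD(\hat v)+\Big(mD(\hat v)\sum_lR_l^2\Big)^{1/2}\Big\}=O_p(\delta k).
\]
Since $\tau_s=\tau+s\mu\ge0$, we obtain
\begin{equation}\label{upper}
\Lambda(\hat v)\le k\tau+H_n(\hat s)+\Theta_L+o_p(k).
\end{equation}

{\it Step 4: lower bound.} Let $s$ maximize $H_n$. If $J=\infty$, then $s$ is constant. Otherwise $0\le H_n(s)\le\max H_n(\cdot\,;\mu,J/2)-mJN(s)/2$, so $mN(s)=O_p(k)$ by Lemma A.3. Fix $\eta>0$. When $J<\infty$, choose $v_0$ in \eqref{J} with $\int V(v_0)\le J+\eta$, and take $L$ so large that its transition fits within $L$ cells.

Call a block transitional if $s$ is not constant on that block together with the next cell. There are at most $N(s)$ such blocks. We build a spline $v$ as follows. On a transitional block, $v$ runs from the value $b_\pm$ prescribed by $s$ on the first cell to the value prescribed on the first cell of the next block. For this we use a translate of $v_0$ or of its reflection; we use a constant if the two values agree or there is no next block. On any other block, where $s$ has a constant value $s_B$, let $v=b_{s_B}+w_B$, with $w_B$ the maximizer of $q_B^{s_B}$ over $\cF_B^0$. At block boundaries the values agree and the derivatives of orders $1,\ldots,d-1$ vanish. Hence $v\in\cS_\cA$.

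A transitional block contributes at least $\sum_{I_l\subset B}(s_l\Xi_l-2\sqrt m\,R_l)-m(J+\eta)$ to $\Lambda(v)$. These blocks contain $O_p(k/m)$ cells, so \eqref{few} applies, and the sum of $\tau_{s_l}$ over them is $o_p(k)$. On the other blocks, $\frac m2\int_Bw_B^\top A_{s_B}w_B=\Gamma$, so $m\sum_l\|w_B\|_l^2\le C\Gamma$. The remainder in \eqref{taylor} is then at most
\[
Cm^{-1/2}\Big(\Gamma^{3/2}+\Gamma\max_{I_l\subset B}R_l\Big).
\]
Summed over all blocks and both signs, this has expectation $O(km^{-1/2})$ for fixed $L$. Therefore
\begin{equation}\label{lower}
\Lambda(\hat v)\ge\Lambda(v)-o_p(k)\ge k\tau+\max H_n-\eta mN(s)-\Theta_L-o_p(k).
\end{equation}
Combine \eqref{upper} and \eqref{lower}, let $L\to\infty$ using \eqref{Theta}, and then let $\eta\to0$. \done

\head{Proof of Theorem 3}

(1) Here $k\asymp m$, so the convergence in law follows from Lemmas A.5 and A.3(1). Let $\mu=0$. Every step function arises from $s\equiv1$ by changing the sign on separated intervals, and the effects of these changes on $H$ add up. So $s\equiv1$ is optimal if and only if, for all $u\le u'$,
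\[
S(u)-S(u')\le J,\qquad S(u)\ge-J/2,\qquad S(u)-S(1)\le J/2,\qquad S(1)\ge0 .
\]
These conditions come from interior intervals, initial intervals, final intervals and $[0,1]$ itself. The process $\tilde Z(u)=\max\{J/2,\max_{[0,u]}S\}-S(u)$ is a Brownian motion with variance rate $\sigma^2T$, started at $J/2$ and reflected at zero. The four conditions say that $\tilde Z\le J$ on $[0,1]$ and $\tilde Z(1)\le J/2$. When killed at $J$, this process has eigenfunctions $\cos(\omega_jy)$ with $\omega_j=(2j+1)\pi/(2J)$. Hence
\[
P(s^*\equiv1)=\sum_{j\ge0}\frac2J\cos\frac{\omega_jJ}2\cdot\frac{\sin(\omega_jJ/2)}{\omega_j}\,e^{-\omega_j^2\sigma^2T/2}
=\sum_{j\ge0}\frac{(-1)^j}{J\omega_j}\,e^{-\omega_j^2\sigma^2T/2}.
\]
By symmetry, $P\{N(s^*)=0\}$ is twice this sum, which is \eqref{noswitch}.

(2) We have $Q(\alpha+b_\pm)-\bar Q=\pm\sum_i\xi_i=o_p(k)$. So \eqref{value} follows from Lemmas A.5 and A.3(2). For fixed $\mu'\in\R$ and $J'>0$, the same lemmas give
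\[
(\mu'-\mu)\int_0^1\hat s-(J'-J)\frac mkN(\hat s)
=\frac{H_n(\hat s;\mu',J')-H_n(\hat s;\mu,J)}k
\le\kappa(\mu',J')-\kappa(\mu,J)+o_p(1).
\]
The function $\kappa$ is smooth. Varying one argument at a time, in both directions, we find that $\int_0^1\hat s\to\partial\kappa/\partial\mu$ and $mN(\hat s)/k\to-\partial\kappa/\partial J$ in probability. These are \eqref{share} and \eqref{count}. \done

\head{Proof of Theorem 4}

As noted in Step 2 of Lemma A.5, cells of both types cannot occur when $\hat\alpha\in\cS_\cA$ and (C5) fails. That observation holds for all $k$ allowed by (C4), so $P\{N(\hat s)=0\}\to1$. The case $T=0$ follows from Theorems 1(1) and 2. In the other cases $\max H_n=|\sum_i\xi_i+k\mu|$, and Lemma A.5 gives
\[
\hat s\Big(\sum_i\xi_i+k\mu\Big)\ge\Big|\sum_i\xi_i+k\mu\Big|-o_p(k).
\]
If $T$ is finite, $k^{-1}\sum_i\xi_i+\mu$ converges in law to $N(\mu,\sigma^2/T)$. If $k^2/n\to\infty$, it converges to $\mu$. The statements on $\hat s$ follow. In the second case, Lemma A.5 shows that the left side of \eqref{value} tends to $\tau+|\mu|=\max(\tau_+,\tau_-)$. \done

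\begin{thebibliography}{99}\small
\bibitem{COPV} Cassandro, M., Orlandi, E., Picco, P. and Vares, M. E. (2005). One-dimensional random field Kac's model: localization of the phases. {\it Electron. J. Probab.} 10, 786--864.
\bibitem{CGTW} Chen, Y.-C., Genovese, C. R., Tibshirani, R. J. and Wasserman, L. (2016). Nonparametric modal regression. {\it Ann. Statist.} 44, 489--514.
\bibitem{CGH} Collin, O., Giacomin, G. and Hu, Y. (2024). The random field Ising chain domain-wall structure in the large interaction limit. arXiv:2401.03927.
\bibitem{FL} Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. {\it J. Amer. Statist. Assoc.} 96, 1348--1360.
\bibitem{FZZ} Fan, J., Zhang, C. and Zhang, J. (2001). Generalized likelihood ratio statistics and Wilks phenomenon. {\it Ann. Statist.} 29, 153--193.
\bibitem{FFS} Feng, Y., Fan, J. and Suykens, J. A. K. (2020). A statistical learning approach to modal regression. {\it J. Mach. Learn. Res.} 21.
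\bibitem{FLM} Fisher, D. S., Le Doussal, P. and Monthus, C. (2001). Nonequilibrium dynamics of random field Ising spin chains: exact results via real space renormalization group. {\it Phys. Rev. E} 64, 066107.
\bibitem{Ha} Harrison, J. M. (1985). {\it Brownian Motion and Stochastic Flow Systems}. Wiley.
\bibitem{HT} Hastie, T. and Tibshirani, R. (1993). Varying-coefficient models. {\it J. R. Stat. Soc. B} 55, 757--796.
\bibitem{IM} Imry, Y. and Ma, S.-K. (1975). Random-field instability of the ordered state of continuous symmetry. {\it Phys. Rev. Lett.} 35, 1399--1401.
\bibitem{KP} Kim, J. and Pollard, D. (1990). Cube root asymptotics. {\it Ann. Statist.} 18, 191--219.
\bibitem{Lee} Lee, M.-J. (1989). Mode regression. {\it J. Econometrics} 42, 337--349.
\bibitem{LM} {\L}ochowski, R. M. and Mi{\l}o\'s, P. (2013). On truncated variation, upward truncated variation and downward truncated variation for diffusions. {\it Stochastic Process. Appl.} 123, 446--474.
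\bibitem{MDW} Ma, X., Du, Y. and Wang, J. (2020). Model detection and variable selection for mode varying coefficient model. arXiv:2009.10291.
\bibitem{NP} Neveu, J. and Pitman, J. (1989). Renewal property of the extrema and tree property of the excursion of a one-dimensional Brownian motion. {\it S\'eminaire de Probabilit\'es XXIII}, 239--247.
\bibitem{Sch} Schumaker, L. L. (1981). {\it Spline Functions: Basic Theory}. Wiley.
\bibitem{Sh} Shapiro, A. (1991). Asymptotic analysis of stochastic programs. {\it Ann. Oper. Res.} 30, 169--186.
\bibitem{Tang} Tang, Y., Wang, H. J., Zhu, Z. and Song, X. (2012). A unified variable selection approach for varying coefficient models. {\it Statist. Sinica} 22, 601--628.
\bibitem{UWY} Ullah, A., Wang, T. and Yao, W. (2023). Semiparametric partially linear varying coefficient modal regression. {\it J. Econometrics} 235, 1001--1026.
\bibitem{VW} van der Vaart, A. W. and Wellner, J. A. (1996). {\it Weak Convergence and Empirical Processes}. Springer.
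\bibitem{YLL} Yao, W., Lindsay, B. G. and Li, R. (2012). Local modal regression. {\it J. Nonparametr. Stat.} 24, 647--663.
\bibitem{YX} Yao, W. and Xiang, S. (2016). Nonparametric and varying coefficient modal regression. arXiv:1602.06609.
\bibitem{Zhao} Zhao, W., Zhang, R., Liu, J. and Lv, Y. (2014). Robust and efficient variable selection for semiparametric partially linear varying coefficient model based on modal regression. {\it Ann. Inst. Statist. Math.} 66, 165--191.
\end{thebibliography}

\end{document}
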